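Claude

*Autonomous unpublished manuscript*

*Research Note*

# Larger Polynomial Classes for Logic-Based Abduction, and Dichotomies for Disjunctive Knowledge Bases

## Abstract

We study the search for a subset-minimal explanation of a query from a knowledge base. The search is shown to be polynomial when the knowledge base is a DNF, the query is a CNF, and the negated knowledge base and the query together form a q-Horn formula. This covers Horn DNFs with reverse Horn queries, and 2DNFs with 2CNF queries. We then prove P versus NP-complete dichotomies for disjunctive knowledge bases over every finite domain, assuming that certain unit queries are allowed. They apply to finite constraint languages, and to classes of clauses of unbounded length that are closed under deleting literals and substituting variables. We also extend the polynomial affine class to all Boolean combinations of a fixed number of affine formulas and quadratic equations.

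## 1. Introduction

Given a knowledge base $\Sigma$ and a query $\alpha$, abduction asks for assumptions that are consistent with $\Sigma$ and make $\alpha$ follow from it. If $\Sigma$ is $(x\wedge y)\vee(\neg x\wedge z)$, for example, then assuming $x$ explains $y$. The assumptions must concern designated variables, the *abducibles*, and one looks for an explanation from which no assumption can be dropped.

Zanuttini (2003) proved this task polynomial for affine knowledge bases when the query is a disjunction of equations. He did the same for several classes of DNFs, but in each of them the query is a single clause, or one of the two formulas has literals of one sign only. Later classifications in Schaefer's framework concern knowledge bases that are *conjunctions* of constraints, and so leave the DNF case aside.

We enlarge each of the five classes in Zanuttini's concluding list, and we locate the boundary of tractability for DNFs.

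- Abduction is polynomial when $\Sigma$ and $\alpha$ are Boolean combinations of a fixed number $k$ of affine formulas and quadratic equations. The dependence on $k$ is doubly exponential, which is unavoidable under the Exponential Time Hypothesis (Theorem 1 and Proposition 2).
- It is polynomial when $\Sigma$ is a DNF, $\alpha$ is the disjunction of a CNF $\beta$ and an arbitrary clause, and $\neg\Sigma\wedge\beta$ is q-Horn (Theorem 2). Here the signs of the abducibles may be prescribed, and relevance is polynomial too. This answers two questions of Zanuttini for the four DNF classes in his list.
- Suppose that the clauses of $\neg\Sigma$ and those of $\alpha$ come from two fixed nontrivial classes, each closed under deleting literals and substituting variables. In the Boolean case, abduction is polynomial if the union of the two classes is Horn, reverse Horn or 2CNF, and NP-complete otherwise (Theorem 3).
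- A dichotomy for such classes holds over every finite domain, provided that every equation $x=d$ and every literal allowed in $\Sigma$ is allowed as a query (Theorem 4). With three values, abduction can be hard although satisfiability is easy for the union of the two classes. We also classify finite constraint languages when the equations $x=d$ are allowed as queries (Theorem 5).

Sections 2 and 3 give the definitions, and Section 4 reviews earlier results. Section 5 presents an algorithm for DNFs. Section 6 establishes the Boolean polynomial classes and Section 7 the dichotomies. Section 8 lists what remains open.

## 2. Preliminaries

Variables range over a fixed finite set $D$ with $|D|\ge2$; the *Boolean* case is $D=\{0,1\}$. A *sign* is a nonempty proper subset $S$ of $D$. A *literal* is a condition $x\in S$, and its negation is $x\in D\setminus S$. A *clause* is a disjunction of literals on distinct variables, so that no clause is valid. The empty clause is allowed.

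When we take the disjunction of two clauses, or substitute variables for variables, we merge the literals on a common variable by uniting their signs. The result is a clause or is valid, and valid results are discarded.

Terms, CNFs and DNFs are defined as usual, and a CNF is identified with its set of clauses. For a DNF $\Sigma$, we write $\neg\Sigma$ for the CNF whose clauses are the negations of its terms.

A Boolean clause is *Horn* if it has at most one positive literal, and *reverse Horn* if it has at most one negative literal. As in Zanuttini (2003), a *Horn DNF* has at most one positive literal per term, so its negation is a reverse Horn CNF.

A Boolean CNF is *q-Horn* if the literals can be given weights $w(\ell)\in\{0,\frac12,1\}$ with $w(\ell)+w(\neg\ell)=1$ so that every clause has total weight at most 1. Horn-renamable CNFs and 2CNFs are q-Horn. For a q-Horn formula, such weights and a model (if there is one) can be found in linear time (Boros et al., 1990, 1994).

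**Definition 1 (clause language)** *A* clause language *is a set of clauses closed under deleting literals and under substituting variables for variables. It is* nontrivial *if it contains a nonempty clause.*

Membership in a clause language depends only on the number of occurrences of each sign. The admissible vectors of these numbers are closed downwards, so by Dickson's lemma there are finitely many minimal inadmissible vectors. Fix $r\ge1$ bounding their entries for the languages under consideration. A sign is *free* in a clause if it occurs there at least $r$ times.

A clause stays in its language when we add a literal that has a free sign and a new variable. Indeed, a minimal inadmissible vector below the new vector would already lie below the old one.

Fix a prime $p>|D|$. An operation $f:D^p\to D$ *preserves* a relation if its coordinatewise application to any $p$ tuples of the relation gives a tuple of the relation. It preserves a clause if it preserves its set of models. We call $f$ *cyclic* if it satisfies $f(d,\dots,d)=d$ and $f(d_1,\dots,d_p)=f(d_2,\dots,d_p,d_1)$.

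For a finite set $\Lambda$ of relations, $\mathrm{CSP}(\Lambda)$ is the satisfiability problem for conjunctions of constraints over $\Lambda$. We use the following results.

- If $\Lambda$ contains all the relations $x=d$ and no cyclic operation $D^p\to D$ preserves it, then $\mathrm{CSP}(\Lambda)$ is NP-complete (Bulatov et al., 2005; Barto & Kozik, 2012).
- On any finite domain, if a cyclic operation of arity at least 2 preserves $\Lambda$, then $\mathrm{CSP}(\Lambda)$ is in P (Bulatov, 2017; Zhuk, 2020). The operation also preserves the relations $x=d$, so a model can be found by fixing the variables in turn.
- For all $b$ and $t$ there is $M$ such that any $M$ sets of size at most $b$, not necessarily distinct, include $t$ whose pairwise intersections are all equal. This is the sunflower lemma (Erdős & Rado, 1960).

## 3. The Model of Abduction

**Definition 2 (abduction problem, explanation)** *An* abduction problem *is a triple $\Pi=(\Sigma,\alpha,A)$, where $\Sigma$ and $\alpha$ are formulas and $A$ is a set of variables. An* explanation *is an assignment $E$ to a subset of $A$, read as a conjunction of equations, such that $\Sigma\wedge E$ is satisfiable and $\Sigma\wedge E\models\alpha$. It is* full *if it assigns all of $A$, and* best *if no proper part of it is an explanation.*

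Variables in $A$ are *abducible* and the others are *hidden*. In the Boolean case this is Zanuttini's model, except that we do not require $\Sigma$ and $\alpha$ to be satisfiable, or every variable to occur in $\Sigma$. Polynomiality will refer to finding a best explanation or reporting that there is none. NP-completeness will refer to deciding whether there is one.

An explanation $E$ extends to a full one, namely the restriction to $A$ of a model of $\Sigma\wedge E$. Conversely, an explanation can be *minimized* into a best one by examining its equations once each and dropping those not needed for entailment (Selman & Levesque, 1990).

In the Boolean case we also consider problems $(\Sigma,\alpha,H)$ with *signed abducibles*. Here $H$ is a set of literals, and explanations must be subsets of $H$. Definition 2 is the case where $H$ is closed under negation. A literal is *relevant* if it belongs to some best explanation.

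## 4. Previous Work

Deciding whether an explanation exists is $\Sigma_2^P$-complete in general (Eiter & Gottlob, 1995). For DNF knowledge bases it is NP-complete even when the query is a variable (Zanuttini, 2003). The latter paper lists the following polynomial classes:

- an affine formula, with a disjunction of linear equations as query;
- a Horn-renamable DNF, with a clause;
- a 2DNF, with a clause;
- a Horn DNF, with a positive CNF (and the same with signs exchanged);
- a negative DNF, with a reverse Horn CNF (and the same with signs exchanged).

It raises signed abducibles, multivalued theories and relevance as further problems.

Creignou and Zanuttini (2006) classified abduction for conjunctions of Boolean constraints. Nordh and Zanuttini (2008) extended the classification to several kinds of hypotheses and queries. In the same conjunctive setting, Schmidt et al. (2025) study relevance and Lagerkvist et al. (2025) study exponential running times. Creignou et al. (2010) restrict the connectives instead, which does not separate Horn DNFs or 2DNFs from arbitrary formulas. We know of no extension of the four DNF classes above, and of no classification for DNFs.

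Several of our tools have precedents. The sequences in Lemma 2 are coloured versions of *semi-ladders*, and the way we produce them follows the progressive exploration of Fabiański et al. (2018). The absorbing signs of Lemma 4 are a strong form of absorption (Barto & Kozik, 2012), and play a role like that of the independent constraints of Cohen et al. (2000). The evaluation of quadratic character sums in Theorem 1 is classical (Ehrenfeucht & Karpinski, 1990; Cai et al., 2014). The closest work to Section 6.1 is that of Eriksson et al. (2026), who study quantified disjunctions of a few affine, Horn or 2CNF formulas. Their lower bounds use selection gadgets in the same spirit as that of Proposition 2.

## 5. A General Algorithm

Let $\Sigma$ be a DNF and $\alpha$ a CNF. For a clause $K$, let $K'$ be its part on abducible variables and $K''$ its part on hidden ones. Two clauses *clash at* a hidden variable if both contain it and their signs on it cover $D$. They *clash* if they clash at some hidden variable. An assignment $a$ to $A$ *misses* $K$ if it falsifies $K'$.

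**Lemma 1** *Let $a$ be an assignment to $A$. Then $\Sigma\wedge a$ is satisfiable if and only if $a$ misses some clause of $\neg\Sigma$. Moreover, $\Sigma\wedge a\models\alpha$ if and only if every missed clause of $\neg\Sigma$ clashes with every missed clause of $\alpha$.*

**Proof** The first claim holds because $K''$ can always be falsified. For the second, $\Sigma\to\alpha$ is equivalent to the conjunction of all $K\vee C$ with $K\in\neg\Sigma$ and $C\in\alpha$. Under $a$, such a disjunction is valid exactly when $a$ satisfies $K'\vee C'$ or $K''\vee C''$ is valid. The latter means that $K$ and $C$ clash. □

Suppose that $\Sigma$ has $k$ terms, $\alpha$ has $k'$ clauses and there are $n$ variables. The same conjunction lets us test $\Sigma\wedge E\models\alpha$ for any partial assignment $E$ in time $O(kk'n)$. So minimization is polynomial, and the decision problem is in NP.

The difficulty is that the clauses $K'\vee C'$ may be much more expressive than those of $\neg\Sigma$ and $\alpha$. We therefore use only some of them at a time. For $L\subseteq\neg\Sigma$ and $R\subseteq\alpha$, let

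$$\Phi(L,R)=\bigwedge_{K\in\neg\Sigma\setminus L}K'\ \wedge\bigwedge_{C\in\alpha\setminus R}C'\ \wedge\bigwedge_{\substack{K\in L,\ C\in R\\ K,\,C\text{ do not clash}}}(K'\vee C').$$

Say that $(L,R)$ *covers* $a$ if $L$ contains all the clauses of $\neg\Sigma$ missed by $a$, and $R$ all those of $\alpha$.

**Proposition 1** *Every model $a$ of $\Phi(L,R)$ satisfies $\Sigma\wedge a\models\alpha$. Conversely, if $\Sigma\wedge a\models\alpha$ and $(L,R)$ covers $a$, then $a$ is a model of $\Phi(L,R)$.*

**Proof** The first two groups of clauses say that $(L,R)$ covers $a$. Given this, the third group states the second condition of Lemma 1. □

Given a list of pairs such that every full explanation is covered by one of them, the following algorithm is thus correct.

> **For** every $(L,R)$ in the list and every $K_0\in\neg\Sigma$ **do**
>
> &emsp;**If** $\Phi(L,R)\wedge\neg K_0'$ has a model $a$ **then** minimize $a$ and **return** the result;
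>
> **Endfor**;
>
> **return** "No explanation".

It remains to find short lists for which these satisfiability tests are easy.

## 6. Polynomial Classes

The domain is Boolean throughout this section.

### 6.1 Affine Formulas and Quadratic Equations

An *atom* is either an affine formula, that is, a conjunction of any number of linear equations over the two-element field, or a single equation of degree at most 2. Zanuttini's affine class uses two atoms: $\Sigma$ is one, and $\alpha$ is the negation of the other. For this class we count models rather than use the algorithm of Section 5. We write $\|\Pi\|$ for the size of $\Pi$.

**Theorem 1** *If $\Sigma$ and $\alpha$ are Boolean combinations of $k$ atoms in total, then a best explanation for $\Pi=(\Sigma,\alpha,A)$ can be found, or shown not to exist, in time $2^{2^{O(k)}}\|\Pi\|^{O(1)}$.*

**Proof** Call a function *simple* if it has the form $c\,[W]\,(-1)^q$, where $c$ is an integer, $[W]$ is the indicator of an affine formula $W$, and $q$ has degree at most 2. A product of simple functions is simple.

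The sum of a simple function over the two values of a variable $y$ is also simple. If $y$ occurs in an equation of $W$, solve that equation for $y$ and substitute. Otherwise write $q=y\ell+q_0$, where $\ell$ is affine and neither $\ell$ nor $q_0$ contains $y$. The sum is then $2c\,[W\wedge(\ell=0)]\,(-1)^{q_0}$. Hence summing over any set of variables takes polynomial time.

Let $g_i=[W]$ if the $i$th atom is an affine formula $W$, and $g_i=(-1)^q$ if it is a quadratic equation $q=0$. The value of $g_i$ determines the truth value of the atom. By multilinear interpolation, the indicator of a Boolean combination of the atoms is a rational linear combination of the $2^k$ simple functions $g_I=\prod_{i\in I}g_i$. The coefficients are obtained from its truth table in time $2^{O(k)}$. We can therefore count the models of a combination of $k$ atoms that extend a given partial assignment, in time $2^{O(k)}$ times a polynomial.

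Now sum each $g_I$ over the hidden variables, obtaining a function $c_I[W_I](-1)^{q_I}$ of the abducibles. For an assignment $a$ to $A$, the numbers of its extensions satisfying $\Sigma$ and $\Sigma\wedge\neg\alpha$ are known linear combinations of these functions. The assignment is an explanation exactly when the first number is positive and the second is zero.

The full explanations are thus the models of a Boolean combination of the $2^{k+1}$ atoms $W_I$ and $q_I=0$, whose truth table can be computed within the stated time. Apply the counting procedure to this combination and fix the variables in turn. This gives a full explanation if there is one. To minimize it, test entailment by counting models of $\Sigma\wedge\neg\alpha$. □

The Exponential Time Hypothesis (ETH) implies that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Proposition 2** *Under ETH, the bound of Theorem 1 cannot be improved to $2^{2^{o(k)}}\|\Pi\|^{O(1)}$, even for affine atoms. Moreover, deciding whether an explanation exists is NP-hard when $\Sigma$ is valid and $\alpha$ is one cubic equation.*

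**Proof** Let $\phi$ be a 3CNF on $n$ variables, which we make abducible. By repeating literals and clauses, assume that it has $m=2^t=O(n^3)$ clauses of exactly three literals. Let $u_0$ list its $3m$ literals clause by clause, viewed as affine functions. For $1\le s\le t$, let $u_s$ be a vector of $3m/2^s$ hidden variables. Put

$$\Sigma=\bigwedge_{s=1}^t\big((u_s=\text{first half of }u_{s-1})\vee(u_s=\text{second half of }u_{s-1})\big),\qquad\alpha=\neg(u_t=000).$$

Under any assignment to the abducibles, the possible values of $u_t$ are the triples of truth values in the clauses of $\phi$. So the full explanations are the models of $\phi$. There are $k=2t+1$ atoms, and the improved bound would solve 3SAT in time $2^{o(n)}$.

For the second claim, let $q_1,\dots,q_m$ be quadratic polynomials in the abducibles, and let $\alpha$ be $\sum_iy_iq_i=0$ with the $y_i$ hidden. The full explanations are the common zeros of the $q_i$. Deciding whether one exists is NP-complete (Fraenkel & Yesha, 1979). □

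### 6.2 DNFs

For q-Horn formulas, a list of three pairs $(L,R)$ is enough.

**Theorem 2** *Let $\Sigma$ be a DNF with $k\ge1$ terms, and let $\alpha=\beta\vee\gamma$, where $\beta$ is a CNF with $k'\ge1$ clauses and $\gamma$ is any clause. Assume that $\neg\Sigma\wedge\beta$ is q-Horn. For every set $H$ of literals, a best explanation for $(\Sigma,\alpha,H)$ can be found, or shown not to exist, in time $O((k+|H|)kk'n)$, where $n$ is the number of variables.*

**Proof** For each term $T$ of $\Sigma$, we look for an explanation consistent with $T$. Let $H_T$ be the set of literals of $H$ whose negation is not in $T$. We need a consistent set $E\subseteq H_T$ with $\Sigma\wedge E\models\alpha$. If $H_T$ contains a literal of $\gamma$, that literal suffices, so assume that it does not.

Let $A$ be the set of variables with both literals in $H_T$, and let $P$ consist of the other literals of $H_T$. The maximal consistent subsets of $H_T$ are the sets $P\cup a$, where $a$ is an assignment to $A$, and it is enough to consider these.

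The term $P\wedge\neg\gamma$ is consistent and contains no variable of $A$. Substitute its values into $\Sigma$ and $\beta$, obtaining $\Sigma_1$ and $\beta_1$. Then $\Sigma\wedge P\wedge a\models\alpha$ if and only if $\Sigma_1\wedge a\models\beta_1$. The substitution only deletes clauses and literals, so q-Horn weights $w$ for $\neg\Sigma\wedge\beta$ also serve for $\neg\Sigma_1\wedge\beta_1$.

For $\theta\in\{0,\frac12,1\}$, let

$$L_\theta=\{K\in\neg\Sigma_1: w(K')\le\theta\},\qquad R_\theta=\{C\in\beta_1: w(C')\le1-\theta\}.$$

Every clause of $\Phi(L_\theta,R_\theta)$ has weight at most 1, so this formula is q-Horn.

We claim that every $a$ with $\Sigma_1\wedge a\models\beta_1$ is covered by one of these three pairs. If $a$ misses no clause of $\neg\Sigma_1$, take $\theta=0$. Otherwise choose a missed clause $K\in\neg\Sigma_1$ with $w(K')$ largest, and take $\theta=w(K')$. Then $L_\theta$ contains all missed clauses of $\neg\Sigma_1$. By Lemma 1, every missed $C\in\beta_1$ clashes with $K$. So $K''$ and $C''$ contain opposite literals, and $w(K'')+w(C'')\ge1$. Since $w(K)+w(C)\le2$, we get $w(C')\le1-\theta$. This proves the claim.

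By Proposition 1, each term $T$ is handled by solving three q-Horn formulas, each built in time $O(kk'n)$. Minimization takes at most $|H|$ entailment tests of the same cost. □

Taking $\beta$ to be the empty clause gives the second and third classes of Section 4. Taking $\gamma$ empty gives the last two, with the same time bound as in Zanuttini's Proposition 5. It also gives Horn DNFs with arbitrary reverse Horn queries, and 2DNFs with arbitrary 2CNF queries.

**Corollary 1** *Under the assumptions of Theorem 2, one can decide in polynomial time whether a literal $\ell$ is relevant, and if so find a best explanation containing it.*

**Proof** A consistent set $E$ of literals satisfies $\Sigma\wedge E\models\alpha$ exactly when it meets every non-valid disjunction $Q=K\vee C\vee\gamma$, where $K\in\neg\Sigma$ and $C\in\beta$. For each such $Q$ containing $\ell$, apply Theorem 2 to $H_Q=H\setminus(Q\setminus\{\ell\})$. Any best explanation within $H_Q$ is also best within $H$, and it contains $\ell$ because it meets $Q$. Conversely, if a best explanation $E$ contains $\ell$, then $E\setminus\{\ell\}$ is disjoint from some $Q$. For this $Q$ we have $\ell\in Q$ and $E\subseteq H_Q$. □

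## 7. Dichotomies

For fixed clause languages $\mathcal K$ and $\mathcal C$, let $\mathrm{Abd}(\mathcal K,\mathcal C)$ denote abduction restricted to DNFs $\Sigma$ with $\neg\Sigma\subseteq\mathcal K$ and CNFs $\alpha\subseteq\mathcal C$.

### 7.1 Boolean Clauses

Unless P = NP, Theorem 2 accounts for every polynomial pair of nontrivial Boolean languages.

**Theorem 3** *Let $\mathcal K$ and $\mathcal C$ be nontrivial Boolean clause languages. If the clauses of $\mathcal K\cup\mathcal C$ are all Horn, all reverse Horn, or all of length at most 2, then $\mathrm{Abd}(\mathcal K,\mathcal C)$ is polynomial. Otherwise it is NP-complete.*

**Proof** The first part follows from Theorem 2. In the remaining case, $\mathcal K\cup\mathcal C$ contains $x\vee y$, $\neg x\vee\neg y$ and a clause of length 3. The first two express negation, so satisfiability is NP-complete for CNFs $\phi$ over $\mathcal K\cup\mathcal C$.

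Both signs occur in the union, and each language contains a unit clause. Hence there is a literal $\ell$, on a new hidden variable, with $\ell\in\mathcal K$ and $\neg\ell\in\mathcal C$. Make the variables of $\phi$ abducible, and distribute its clauses between $\neg\Sigma$ and $\alpha$ according to their language. Add $\ell$ to $\neg\Sigma$ and $\neg\ell$ to $\alpha$. These two clauses are always missed, and they form the only clashing pair. By Lemma 1, the full explanations are the models of $\phi$. □

### 7.2 Multivalued Clauses

Now let $D$ be any finite domain. The *profile* of a clause $K$ is the multiset of signs of $K'$, with multiplicities above $p$ reduced to $p$. The *colour* of a pair $(K,C)$ is its pair of profiles. There is a finite number $N$ of colours. For a colour $c$, let $Q_c$ be the clause on distinct variables whose multiset of signs is the sum of the two profiles.

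The next definition identifies the sets of clauses $Q_c$ that one abduction problem can simulate together.

**Definition 3 (frame)** *A* frame *for a set $X$ of colours consists of pairs $(K_c,C_c)\in\mathcal K\times\mathcal C$ for $c\in X$, a division of their variables into abducible and hidden ones, and a set $Y$ of hidden variables, such that:*

1. *$(K_c,C_c)$ has colour $c$ and clashes at no variable of $Y$;*
2. *for all $c,e\in X$, possibly equal, $K_c$ and $C_e$ clash at some variable $h$ such that $h\in Y$, or the sign of $h$ in $K_c$ is free in $K_c$, or the sign of $h$ in $C_e$ is free in $C_e$.*

The empty set of colours has the empty frame.

**Theorem 4** *Let $\mathcal K$ and $\mathcal C$ be nontrivial clause languages over a finite domain. Assume that $\mathcal C$ contains every unit clause $x=d$ and the negation of every unit clause of $\mathcal K$. If, for every set $X$ that has a frame, some cyclic operation $D^p\to D$ preserves*

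$$\mathcal K\cup\mathcal C\cup\{Q_c:c\in X\},$$

*then $\mathrm{Abd}(\mathcal K,\mathcal C)$ is polynomial. Otherwise it is NP-complete.*

The proof uses three lemmas. The first extracts a frame from a long sequence of pairs.

**Lemma 2** *There is a constant $M$ with the following property. Let $(K_{i,c},C_{i,c})\in\mathcal K\times\mathcal C$ be a non-clashing pair of colour $c$, for $1\le i\le M$ and $c\in X$. If $K_{j,c}$ clashes with $C_{i,e}$ for all $i<j$ and all $c,e\in X$, then $X$ has a frame.*

**Proof** Let $B_i$ be the set of hidden variables that carry a non-free sign in at least one clause with first index $i$. Its size is at most $b=2Nr2^{|D|}$. Let $t=2^{|D|bN}+1$, and take $M$ from the sunflower lemma. We obtain $t$ indices whose sets $B_i$ have a common pairwise intersection $Y$.

A clause has at most $2^{|D|b}$ possible restrictions to $Y$. So for two of these indices $i<j$, the clauses $K_{i,c}$ and $K_{j,c}$ have the same restriction to $Y$ for every $c\in X$. Put $K_c=K_{j,c}$ and $C_c=C_{i,c}$.

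This pair has colour $c$. It does not clash on $Y$, since $K_{i,c}$ and $C_{i,c}$ do not clash. Finally, $K_c$ and $C_e$ clash at some variable $h$ by assumption. If neither sign of $h$ is free in its clause, then $h\in B_j\cap B_i=Y$. □

The second lemma expands a frame into any number of pairs that do not interfere with one another.

**Lemma 3** *Fix a frame for $X$. Given $c_1,\dots,c_m\in X$, one can compute in polynomial time pairs $(K^s,C^s)\in\mathcal K\times\mathcal C$ of colour $c_s$ such that $K^s$ clashes with $C^t$ if and only if $s\ne t$.*

**Proof** Start with copies $K^s$ of $K_{c_s}$ and $C^s$ of $C_{c_s}$. In each of these $2m$ clauses, rename the hidden variables outside $Y$ to new variables, which we say belong to that clause.

For each ordered pair $s\ne t$, take the variable $h$ given by condition 2 for $c_s$ and $c_t$. If $h\in Y$, then $K^s$ and $C^t$ already clash. Otherwise let $S$ and $S'$ be the signs of $h$ in $K_{c_s}$ and $C_{c_t}$.

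- If $S$ is free in $K_{c_s}$, add to $K^s$ the literal with sign $S$ on the copy of $h$ belonging to $C^t$.
- If not, $S'$ is free in $C_{c_t}$. Add to $C^t$ the literal with sign $S'$ on the copy of $h$ belonging to $K^s$.

In both cases $K^s$ and $C^t$ now clash. Each added literal has a free sign and a hidden variable new to its clause, so languages and colours are respected.

Outside $Y$, the hidden variables of $K^s$ belong to $K^s$ or to some $C^t$ with $t\ne s$. Those of $C^s$ belong to $C^s$ or to some $K^t$ with $t\ne s$. These two sets are disjoint, so condition 1 shows that $K^s$ and $C^s$ do not clash. □

The third lemma deals with clauses of unbounded length. Given a cyclic operation $f$, call a sign $S$ *absorbing* if $f(d_1,\dots,d_p)\in S$ whenever some $d_i$ is in $S$.

**Lemma 4** *Let $f:D^p\to D$ be a fixed cyclic operation.*

1. *The clauses preserved by $f$ form a clause language, which is closed under adding literals with absorbing signs.*
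2. *A sign occurring at least $p$ times in a preserved clause is absorbing.*
3. *Given a CNF of preserved clauses, one can find a model, or show that there is none, in polynomial time.*

**Proof** (1) Closure under substitution is immediate. Deleting $x\in S$ amounts to fixing $x$ to a value $d\notin S$, and $f(d,\dots,d)=d$. Now add an absorbing literal to a preserved clause, and take $p$ models of the result. If one of them satisfies the new literal, so does their image under $f$. Otherwise all of them satisfy the old clause, and so does their image.

(2) By (1), $f$ preserves $x_1\in S\vee\dots\vee x_p\in S$. If some $d_i$ is in $S$, the $p$ cyclic shifts of $(d_1,\dots,d_p)$ are models of this clause. Every coordinate of their image equals $f(d_1,\dots,d_p)$, which therefore lies in $S$.

(3) Write each clause as $Q\vee\ell_1\vee\dots\vee\ell_m$, where the $\ell_i$ are its absorbing literals. By (1) and (2), $Q$ is preserved and has bounded length. Using new Boolean variables $z_0,\dots,z_m$, replace the clause by

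$$\neg z_0\ \wedge\ \bigwedge_{i=1}^m(\neg z_i\vee z_{i-1}\vee\ell_i)\ \wedge\ (z_m\vee Q).$$

An assignment satisfies the old clause exactly when it extends to a model of these constraints.

The new constraints are preserved when $f$ acts on the old variables and $\max$ on the new ones. For a middle constraint, an image with $z_i=1$ has an argument with $z_i=1$. That argument satisfies $z_{i-1}$ or $\ell_i$, and hence so does the image. For the last constraint, an image with $z_m=0$ comes from arguments that all satisfy $Q$.

Finally, let all variables range over $D\times\{0,1\}$, reading the first coordinate of old variables and the second of new ones. We obtain an instance over a fixed finite set of relations preserved by the cyclic operation $(f,\max)$. The theorem of Bulatov and Zhuk applies. □

**Proof of Theorem 4** *The polynomial case.* For each $X$ with a frame, fix an operation $f_X$ as in the statement. For $G\subseteq\alpha$, define

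$$L_G=\{K\in\neg\Sigma: K\text{ clashes with every clause of }G\},$$

$$R_{G,X}=\{C\in\alpha:\text{every non-clashing pair }(K,C)\text{ with }K\in L_G\text{ has its colour in }X\}.$$

Run the algorithm of Section 5 on the pairs $(L_G,R_{G,X})$ such that $|G|\le MN$ and $X$ has a frame. There are polynomially many.

Each formula to be tested consists of clauses preserved by $f_X$. The clauses $K'$ and $C'$ lie in $\mathcal K\cup\mathcal C$, and the unit clauses of $\neg K_0'$ lie in $\mathcal C$ by assumption. Each remaining clause $K'\vee C'$ comes from a pair of colour $c\in X$. It is obtained from $Q_c$ by adding literals whose signs already occur at least $p$ times in $Q_c$, and then substituting variables. By Lemma 4 it is preserved, and the tests take polynomial time.

We must show that every full explanation $a$ is covered. Let $V$ be the set of clauses of $\alpha$ that it misses, and let $G_0=\emptyset$. For $i=1,\dots,M$, let $X_i$ be the set of colours of the non-clashing pairs in $L_{G_{i-1}}\times V$. Choose one such pair $(K_{i,c},C_{i,c})$ for each $c\in X_i$, and put

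$$G_i=G_{i-1}\cup\{C_{i,c}:c\in X_i\}.$$

The sets $L_{G_i}$ decrease, so $X_1\supseteq\dots\supseteq X_M$. Let $X=X_M$ and $G=G_{M-1}$. The chosen pairs with colours in $X$ satisfy the assumptions of Lemma 2, so $X$ has a frame. Since $G\subseteq V$, Lemma 1 shows that $L_G$ contains every missed clause of $\neg\Sigma$. By the definition of $X_M$ we have $V\subseteq R_{G,X}$. Thus $(L_G,R_{G,X})$ is in the list and covers $a$.

*The hard case.* Let $X$ have a frame, and suppose that no cyclic operation preserves $\mathcal K\cup\mathcal C\cup\{Q_c:c\in X\}$. There are only finitely many operations $D^p\to D$. So the same is true of a finite subset $\Lambda$, which we may take to contain all clauses $x=d$. We reduce from the NP-complete problem $\mathrm{CSP}(\Lambda)$.

Given an instance $\phi$, discard its valid constraints and make its variables abducible. Put its constraints from $\mathcal K$ into $\neg\Sigma$ and those from $\mathcal C$ into $\alpha$. Call these clauses *plain*. The other constraints are substitution instances of $Q_{c_1},\dots,Q_{c_m}$, with $c_s\in X$.

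If $X$ is empty, then $m=0$. In that case let $K^*$ be a unit clause of $\mathcal K$ on a hidden variable, and let $C^*$ be its negation.

Otherwise choose any $c_{m+1},c_{m+2}\in X$ and apply Lemma 3 to $c_1,\dots,c_{m+2}$. Let $K^*$ be the hidden part of $K^{m+1}$ and $C^*$ the hidden part of $C^{m+2}$. For $s\le m$, delete the abducible literals of $K^s$ and $C^s$ in excess of their profiles. Then substitute abducible variables, separately in the two clauses, so that $(K^s)'\vee(C^s)'$ becomes the $s$th of the remaining constraints.

Add $K^1,\dots,K^m,K^*$ to $\neg\Sigma$ and $C^1,\dots,C^m,C^*$ to $\alpha$. Every assignment misses $K^*$ and $C^*$. The non-clashing pairs are exactly the pairs $(K^s,C^s)$ and those containing a plain clause. By Lemma 1, a full explanation must satisfy each plain clause, because that clause is paired with $K^*$ or $C^*$. It must also satisfy each $(K^s)'\vee(C^s)'$, and these conditions together are sufficient. So the full explanations are the models of $\phi$. □

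When all literals are allowed as queries, frames are not needed.

**Corollary 2** *Let $\mathcal K$ and $\mathcal C$ be nontrivial clause languages over a finite domain, with $\mathcal C$ containing all unit clauses. Then $\mathrm{Abd}(\mathcal K,\mathcal C)$ is polynomial if a cyclic operation $D^p\to D$ preserves $\mathcal K\cup\mathcal C$, and NP-complete otherwise.*

**Proof** Hardness is the case $X=\emptyset$ of Theorem 4. Conversely, let a cyclic operation $f$ preserve $\mathcal K\cup\mathcal C$, and let $(K_c,C_c)$ belong to a frame. It suffices to show that $f$ preserves $Q_c$.

By conditions 1 and 2, the two clauses clash at a variable $h$ whose sign $S$ in one of them is free. This sign can be repeated $p$ times, so it is absorbing. Let $S'$ be the sign of $h$ in the other clause, and choose $u\in S\setminus S'$ and $v\in S'\setminus S$. Since $f$ preserves all unit clauses, $f(u,v,\dots,v)$ lies in $\{u,v\}$. It also lies in $S$, so it equals $u$.

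For any abducible literal $x\in T$ of that other clause, $f$ preserves $h\in S'\vee x\in T$. Apply $f$ to the models $(u,d_1),(v,d_2),\dots,(v,d_p)$, where $d_1\in T$ and the other $d_i$ are arbitrary. As $u\notin S'$, we get $f(d_1,\dots,d_p)\in T$. By cyclicity, $T$ is absorbing. Thus $Q_c$ is a clause of $\mathcal K\cup\mathcal C$ extended by absorbing literals, and Lemma 4 applies. □

In general, however, frames are needed. Let $D=\{0,1,2\}$, and define two languages:

- $\mathcal K$ consists of the clauses with any number of literals of the form $x\ne2$ and at most one of the form $x=1$;
- $\mathcal C$ consists of the clauses with any number of literals of the form $x\ne1$ and at most one of the form $x=1$, together with the unit clauses $x=0$ and $x=2$.

The assumptions of Theorem 4 hold. Consider the operation that returns the common value of its arguments if they agree, and 0 otherwise. It is cyclic and preserves both languages, so satisfiability is polynomial for their union.

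Yet the pair $(x=1\vee h_1\ne2\vee\dots\vee h_r\ne2,\ \ y=1\vee h_1\ne1)$, with the $h_i$ hidden and $Y=\emptyset$, is a frame with $Q_c=(x=1\vee y=1)$. For any cyclic operation preserving $\mathcal C$, the sign $\{0,2\}$ is absorbing. Such an operation maps the models $(1,0),(0,1),\dots,(0,1)$ of $Q_c$ to a non-model. Hence $\mathrm{Abd}(\mathcal K,\mathcal C)$ is NP-complete.

### 7.3 Finite Constraint Languages

Finally, let $\Gamma$ and $\Delta$ be finite sets of arbitrary relations on $D$. In $\mathrm{Abd}(\Gamma,\Delta)$, the knowledge base is a disjunction of negated $\Gamma$-constraints, and the query is a conjunction of $\Delta$-constraints. Say that $\Gamma$ and $\Delta$ *interact* if there are a $\Gamma$-constraint and a $\Delta$-constraint, with variables or elements of $D$ as arguments, such that neither is valid but their disjunction is.

**Theorem 5** *Assume that some relation of $\Gamma$ is not a full power of $D$, and that $\Delta$ contains all relations $x=d$. Let $\Lambda=\Gamma\cup\Delta$ if the two sets interact, and $\Lambda=\Delta$ otherwise. Then $\mathrm{Abd}(\Gamma,\Delta)$ is polynomial if a cyclic operation $D^p\to D$ preserves $\Lambda$, and NP-complete otherwise.*

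**Proof** A constraint $\rho(\bar x,y_1,\dots,y_q)$ whose hidden variables are $y_1,\dots,y_q$ is the conjunction of its *pieces*

$$\rho(\bar x,d_1,\dots,d_q)\vee y_1\ne d_1\vee\dots\vee y_q\ne d_q,\qquad(d_1,\dots,d_q)\in D^q.$$

Regard the first disjunct as the abducible part of the piece. Lemma 1 and Proposition 1 hold for pieces, with the same proofs. Pieces have boundedly many variables, so entailment tests are polynomial and the problem is in NP. For the same reason, the condition $\neg K_0'$ in the algorithm can be handled by trying all values of its variables.

*The polynomial cases.* Suppose first that the sets do not interact, and let $a$ be a full explanation. Under $a$, some constraint of $\neg\Sigma$ is not valid, while its disjunction with each constraint of $\alpha$ is valid. So every constraint of $\alpha$ is valid under $a$. The single pair $(\neg\Sigma,\emptyset)$ therefore covers all full explanations, and its formula involves only $\Delta$-constraints and constants.

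Suppose next that the sets interact. For a large enough constant $M$, there are no $M$ non-clashing pairs of pieces $(K_i,C_i)$ such that $K_j$ clashes with $C_i$ whenever $i<j$. To see this, repeat the proof of Lemma 2 with $B_i$ the set of all hidden variables of $K_i$ and $C_i$. It gives $i<j$ such that $K_i$ and $K_j$ agree on $B_i\cap B_j$. A clash of $K_j$ with $C_i$ must occur in that set, so $K_i$ would clash with $C_i$.

Consequently, if all pairs are given a single colour, the covering argument of Theorem 4 ends with $X_M=\emptyset$. The pairs $(L_G,R_{G,\emptyset})$ with $|G|\le M$ cover all full explanations. Their formulas contain no disjunction $K'\vee C'$, and so involve only $\Lambda$-constraints and constants. In both cases the algorithm reduces the search to polynomially many instances of $\mathrm{CSP}(\Lambda)$.

*The hard cases.* Let $\phi$ be an instance of $\mathrm{CSP}(\Lambda)$, and make its variables abducible. If the sets do not interact, take $\alpha=\phi$ and let $\neg\Sigma$ be one non-valid constraint on hidden variables. The full explanations are then the models of $\phi$.

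If they interact, distribute the constraints of $\phi$ between $\neg\Sigma$ and $\alpha$. Add the two constraints witnessing the interaction, with their variables hidden. Replace each constant $d$ in them by a new abducible $z_d$, and add $z_d=d$ to $\alpha$.

A full explanation satisfies the constraints of $\alpha$ that have no hidden variable. Under it, some values of the hidden variables falsify the witness in $\alpha$. For these values $\neg\Sigma$ must hold, so the $\Gamma$-constraints of $\phi$ are satisfied as well. Conversely, take a model of $\phi$ and set $z_d=d$. Then $\neg\Sigma$ and $\alpha$ reduce to the two witnesses, so $\Sigma$ is satisfiable and implies $\alpha$. □

## 8. Discussion and Perspectives

The main Boolean classes shown to be polynomial are:

- $\Sigma$ and $\alpha$ built from a fixed number of affine formulas and quadratic equations (Theorem 1);
- $\Sigma$ a Horn DNF and $\alpha$ a reverse Horn CNF, and all simultaneous renamings of such pairs (Theorem 2);
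- $\Sigma$ a 2DNF and $\alpha$ a 2CNF (Theorem 2);
- more generally, $\Sigma$ a DNF and $\alpha=\beta\vee\gamma$, with $\neg\Sigma\wedge\beta$ a q-Horn CNF and $\gamma$ a clause (Theorem 2).

For the languages of Theorem 3 and Corollary 2, abduction from a DNF falls on the same side of the dichotomy as satisfiability of $\neg\Sigma\wedge\alpha$. Conjunctive knowledge bases behave differently, since abduction is already NP-complete for Horn CNFs (Selman & Levesque, 1990).

Several questions remain. Theorems 4 and 5 assume that certain unit queries are available, and we have no classification without this assumption. The exponents in their algorithms depend on the languages through the sunflower lemma, and we have not tried to optimize them.

The dichotomies also concern only restrictions placed on each clause or constraint separately. Zanuttini's Proposition 4 treats clause queries for any class of DNFs that is stable under removal of literals and has a polynomial tautology test. Theorem 2 extends the instances he names, but not that abstract statement. It would be useful to know which further classes of this kind admit CNF queries.
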